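\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\MM}{\textup{\textsc{MissingMass}}}

\begin{document}

\title{Missing Mass in Markov Chains: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The missing mass of a Markov chain is the stationary weight of the states that a run of length $n$ fails to visit. Skorski (2020) majorized it by a sum of independent variables, whose parameters depend on the hitting time $T$ of large sets.

The known arguments analyze round trips between two sets, deduce a bound on mean hitting times, and turn it into a tail bound by cutting the run into blocks.

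We give a proof without these stages. A median argument shows that the Poisson equation of any set has a solution with values in $[0,T]$, and one step of the chain then yields the tail bound. For stationary chains this gives the majorization for every $n$, with the optimal constant $c=1$. For arbitrary initial distributions, where the original statement needs a correction, the same function gives it up to a factor of $2$.
\end{abstract}

\section{Introduction}

\subsection{Missing Mass Problem}

Let $X_1,X_2,\ldots$ be an irreducible Markov chain on $m\geqslant 2$ states, with stationary distribution $\pi$. Write $\tau_j$ for the index of the first sample equal to $j$. The weight left unseen by $n$ samples is
\begin{align}
\MM=\sum_{j}\pi(j)\,\one\{\tau_j>n\}.
\end{align}
Its concentration is well understood for IID samples~\cite{MO,BK}. Skorski~\cite{Sk} treated Markov chains by a comparison with independent variables, and that comparison is the theorem we reprove. Later work bounds the variance and the estimation error in terms of mixing times~\cite{PMT,Sk26}.

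\subsection{Outline of Earlier Proofs}\label{sec:earlier}

Let $T$ be the largest expected time needed to reach a set of stationary measure at least $1/2$ (see \Cref{sec:hit}). The task is to show that a set $J$ stays unvisited with probability decaying at rate $\pi(J)/T$. In~\cite{Sk} this takes three stages.

The first is an inequality of Griffiths, Kang, Oliveira and Patel~\cite{GKOP}, which compares the travel times from $A$ to $B$ and from $B$ to $A$. It is derived in~\cite{Sk} from the ergodic theorem. The shortest earlier proof we know is due to Peres and Sousi and appears in~\cite{GKOP}. It builds an auxiliary chain of round trips, starts from a stationary law of that chain, and applies an occupation identity.

The second stage, also from~\cite{GKOP}, applies this inequality to the set of slow starting points and bounds the mean hitting time of $J$ by $O(T/\pi(J))$. The third applies Markov's inequality on consecutive blocks of length $\Theta(T/\pi(J))$. It gives no information on runs shorter than one block.

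\subsection{Our Result - A Direct Proof}

We replace the three stages by one lemma about a linear system (\Cref{lem:range}) and a one-step recursion. The proof uses only linear algebra and the Markov property. The chain need not be reversible or aperiodic.

\begin{theorem}[Majorization by Independent Variables]\label{thm:main}
Let $n\geqslant1$, and let $Q_j$ be independent Bernoulli variables with $\Pr[Q_j=1]=\e^{-cn\pi(j)/T}$.

\textup{(a)} If $X_1\sim\pi$, then with $c=1$, for all sets $J$ and all $s>0$,
\begin{align}
\Pr\left[\wedge_{j\in J}\{\tau_j>n\}\right]&\leqslant\prod_{j\in J}\Pr[Q_j=1],\label{eq:hits}\\
\E\exp(s\cdot\MM)&\leqslant\E\exp\Big(s\sum_j\pi(j)Q_j\Big).\label{eq:mgf}
\end{align}

\textup{(b)} For every initial distribution, \eqref{eq:hits} and \eqref{eq:mgf} hold with $c=1/2$ and the right-hand sides multiplied by $2$.

\textup{(c)} For every initial distribution, and with no such factor, \eqref{eq:hits} holds with $c=1/4$ whenever $n\pi(J)\geqslant3T$, and \eqref{eq:mgf} holds with $c=1/2$ and weights $2\pi(j)$ on the right.
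\end{theorem}

\begin{remark}[Dependency on the Initial Distribution]\label{rem:start}
Theorem~1 of~\cite{Sk} asserts \eqref{eq:hits} for all $n$ and $J$, with an unspecified $c>0$, and does not restrict the initial distribution. In that generality it is false. On $\{0,\ldots,n\}$, let the chain move from $i$ to $\min(i+1,n)$ with probability $1/3$, and to $0$ otherwise. Then $\pi(0)=2/3$, so every large set contains $0$ and $T=3/2$. If $X_1=0$ and $J=\{n\}$, the left-hand side of \eqref{eq:hits} equals $1$, while the right-hand side is smaller.

The statement can be repaired by assuming stationarity, by allowing a prefactor, or by excluding short runs. Parts (a), (b) and (c) prove all three versions. The range in (c) includes every run containing a full block of the argument in~\cite{Sk}, where the block length is $\lceil2\e T/\pi(J)\rceil$.
\end{remark}

\begin{remark}[The Weights]\label{rem:weights}
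In~\cite{Sk}, the right-hand side of \eqref{eq:mgf} is printed with the larger weights $n\pi(j)$. That form follows from (a) for stationary chains, and from (c) for every initial distribution when $n\geqslant2$. The next example shows that it can fail in the one remaining case.
\end{remark}

\begin{remark}[Optimality]\label{rem:sharp}
Take two states and let both rows of the transition matrix be $(p,1-p)$ with $p<1/2$, so that $T=1/(1-p)$. For the stationary chain and the lighter state, \eqref{eq:hits} reads $1-p\leqslant\e^{-cp(1-p)}$. Letting $p\to0$ shows that $c=1$ is optimal. If instead $X_1$ is the lighter state and $n=1$, then $\MM\to1$ while $\sum_j\pi(j)\E Q_j\to\e^{-c}$, so \eqref{eq:mgf} fails for small $p$ and $s$.
\end{remark}

\subsection{Discussion and Applications}

\subsubsection{Exponential Bounds for Markovian Sources}

The upper tail bound of~\cite{Sk} now has explicit constants (see \Cref{sec:combine} for the proof).

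\begin{corollary}[Explicit Upper Tails]\label{cor:tail}
If $X_1\sim\pi$, then for every $\epsilon>0$
\begin{align*}
\Pr\Big[\MM\geqslant\sum_j\pi(j)\e^{-n\pi(j)/T}+\epsilon\Big]\leqslant\e^{-n\epsilon^2/T}.
\end{align*}
For an arbitrary initial distribution, the same holds with $T$ replaced by $2T$ and the right-hand side doubled.
\end{corollary}

\subsubsection{Set Hitting Times Estimates}

Our proof does not pass through the mean hitting time of $J$. However, the sharp bound $T/\pi(J)$ on that mean, proved in~\cite{GKOP}, follows from \Cref{lem:range} in one line (see \Cref{rem:mean}).

\subsubsection{Origins of the Technique}

The Poisson equation is a standard tool for concentration~\cite{GO}. Its solutions have been bounded by hitting times of single states~\cite{KMN}, and compared up to constants with other mixing and hitting parameters~\cite{ALW}. Our cut at a median is a relative of the split into fast and slow starting points in~\cite{GKOP}. The time shift in \eqref{eq:shift} is the device behind Kac's recurrence formula~\cite{Kac}, and arbitrary starts are handled by the usual geometric drift argument~\cite{MT}. Deducing \eqref{eq:mgf} from \eqref{eq:hits} is the majorization step of~\cite{Sk}; see also~\cite{PS}. What we add is the median proof of \Cref{lem:range} and its use in \eqref{eq:shift}, which we have not seen elsewhere.

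\section{Preliminaries}

We denote the transition matrix by $P$ and write $Pf(x)=\sum_yP(x,y)f(y)$. The symbol $\E_x$ refers to the chain with $X_1=x$.

\subsection{Hitting Times}\label{sec:hit}

Let $\tau_B=\min\{t\geqslant1:X_t\in B\}$. The expected number of steps from $x$ to $B$ is $T(x,B)=\E_x[\tau_B-1]$, which is finite for nonempty $B$. As in~\cite{GKOP}, we set
\begin{align*}
T=\max_x\ \max_{B:\,\pi(B)\geqslant1/2}T(x,B).
\end{align*}
Taking for $x$ a lightest state and for $B$ its complement shows that $T\geqslant1$. Conventions that count the first sample, or require at least one step, make $T$ larger, so \Cref{thm:main} holds for them too.

\subsection{Poisson Equation}

The following facts are classical. We include their proofs.

\begin{proposition}[Solvability and Dynkin's Formula]\label{prop:poisson}
If $\sum_x\pi(x)g(x)=0$, then $f-Pf=g$ has a solution $f$. For every solution, every state $x$ and every nonempty set $B$,
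\begin{align}\label{eq:dynkin}
f(x)-\E_xf(X_{\tau_B})=\E_x\sum_{1\leqslant t<\tau_B}g(X_t).
\end{align}
\end{proposition}

\begin{proof}
If $Ph=h$, the chain cannot leave the set where $h$ is maximal, so $h$ is constant by irreducibility. Hence the range of $I-P$ has dimension $m-1$. Since $\pi P=\pi$, this range lies in the space of functions of $\pi$-mean zero, and so equals it.

By the Markov property, $f(X_t)-f(X_{t+1})$ and $g(X_t)$ have the same expectation on the event $\{\tau_B>t\}$. Summing over $t\geqslant1$, which is allowed as $\E_x\tau_B<\infty$, gives \eqref{eq:dynkin}.
\end{proof}

\section{Proofs}

\subsection{Bound on Hitting Times}

Fix $J$, and put $p=\pi(J)$ and $r_n=\Pr[\tau_J>n]$. In this notation \eqref{eq:hits} says that $r_n\leqslant\e^{-cnp/T}$.

The idea is to find a function that gains $p$ on average at each step taken outside $J$, and yet stays in an interval of length $T$. Such a function cannot keep growing, so the chain has to visit $J$.

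\begin{lemma}[Range of the Poisson Solution]\label{lem:range}
There is a function $f$ with $0\leqslant f\leqslant T$ and $f-Pf=\one_J-p$. In particular, $Pf=f+p$ outside $J$.
\end{lemma}

\begin{proof}
Take $f$ from \Cref{prop:poisson} with $g=\one_J-p$. If $\pi(B)\geqslant1/2$, the right-hand side of \eqref{eq:dynkin} lies between $-pT$ and $(1-p)T$. Let $a$ be a median of $f$ under $\pi$. Both $B=\{f\geqslant a\}$ and $B=\{f\leqslant a\}$ have measure at least $1/2$, and they give, respectively, the two bounds
\begin{align*}
a-pT\leqslant f(x)\leqslant a+(1-p)T\qquad\text{for all }x.
\end{align*}
Now subtract the constant $a-pT$ from $f$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:hits} for a stationary start]
For $n\geqslant1$ consider the event $A=\{X_1,\ldots,X_n\notin J\}$ and its shift $A'=\{X_2,\ldots,X_{n+1}\notin J\}$. Then
\begin{equation}\label{eq:shift}
\begin{aligned}
p\,r_n&=\E\big[(f(X_{n+1})-f(X_n))\,\one_A\big]\\
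&=\E\big[f(X_{n+1})\,(\one_A-\one_{A'})\big]\\
&\leqslant T\Pr[A\setminus A']=T\,(r_n-r_{n+1}).
\end{aligned}
\end{equation}
The first line uses $Pf=f+p$ outside $J$, the second uses stationarity, and the third uses $0\leqslant f\leqslant T$. Thus $r_{n+1}\leqslant(1-p/T)\,r_n$. Since $r_1=1-p\leqslant1-p/T$, we get
\begin{equation*}
r_n\leqslant(1-p/T)^n\leqslant\e^{-np/T}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of \eqref{eq:hits} in parts (b) and (c)]
The function $V=2T-f$ takes values in $[T,2T]$. Outside $J$ it satisfies $PV=V-p\leqslant\lambda V$, where $\lambda=1-p/(2T)$. Put $v_n=\E[V(X_{n+1})\one\{\tau_J>n\}]$. Then $v_0\leqslant2T$, and for $n\geqslant1$ the Markov property gives
\begin{align*}
v_n\leqslant\lambda\,\E[V(X_n)\one\{\tau_J>n\}]\leqslant\lambda v_{n-1}.
\end{align*}
Therefore $r_n\leqslant v_n/T\leqslant2\lambda^n\leqslant2\e^{-np/(2T)}$. This is at most $\e^{-np/(4T)}$ when $np\geqslant3T$, because $\e^{3/4}>2$.
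\end{proof}

\begin{remark}[Mean Hitting Times]\label{rem:mean}
For nonempty $J$, taking $B=J$ in \eqref{eq:dynkin} gives $\pi(J)\,T(x,J)=\E_xf(X_{\tau_J})-f(x)\leqslant T$.
\end{remark}

\subsection{Combining with IID Bounds}\label{sec:combine}

\begin{proof}[Proof of \eqref{eq:mgf}]
Let $w_J=\prod_{j\in J}(\e^{s\pi(j)}-1)\geqslant0$. For any $\{0,1\}$-valued variables $U_j$,
\begin{align*}
\E\exp\Big(s\sum_j\pi(j)U_j\Big)&=\E\prod_j\big(1+(\e^{s\pi(j)}-1)U_j\big)\\
&=\sum_Jw_J\Pr\left[\wedge_{j\in J}\{U_j=1\}\right].
\end{align*}
Compare $U_j=\one\{\tau_j>n\}$ with $U_j=Q_j$ term by term, using the corresponding form of \eqref{eq:hits}. This gives \eqref{eq:mgf} in (a) and (b). For (c), note that the term $J=\emptyset$ equals $1$ on both sides. Doubling the weights at least doubles every other $w_J$, since $\e^{2x}-1\geqslant2(\e^x-1)$, and this absorbs the factor $2$ from (b).
\end{proof}

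This completes the proof of \Cref{thm:main}. Only the corollary needs an outside result.

\begin{proof}[Proof of \Cref{cor:tail}]
A Bernoulli variable $Q$ with mean $q\in(0,1)$ satisfies
\begin{align*}
\E\,\e^{t(Q-q)}\leqslant\exp\Big(\frac{t^2}{4\log(1/q)}\Big),\qquad t\geqslant0.
\end{align*}
This is a consequence of the Kearns--Saul inequality~\cite[Theorem~4 and the proof of Lemma~7(a)]{BK}. Apply it to each $Q_j$ with $t=s\pi(j)$, and let $\mu=\sum_j\pi(j)\E Q_j$. In the stationary case \eqref{eq:mgf} gives
\begin{align*}
\E\,\e^{s(\MM-\mu)}\leqslant\e^{s^2T/(4n)}.
\end{align*}
Markov's inequality with $s=2n\epsilon/T$ proves the claim. For an arbitrary start, use part (b) in place of part (a).
\end{proof}

\section{Conclusion}

The majorization of the missing mass rests on one fact: the Poisson equation of any set has a solution with values in $[0,T]$. One step of the chain turns this fact into the optimal constant for stationary chains, and into a bound with prefactor $2$ for all other initial distributions.

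\end{document}
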